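\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathbb B}
\newcommand{\PP}{\mathcal P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adapting to Curvature and Gradient Variation\\
on Every Interval in $O(d)$ Time per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms with small regret on every time interval usually update many learners in each round. Lu and Hazan reduced their number to $O(\log\log T/\epsilon)$, with regret $O(\sqrt{|I|^{1+\epsilon}\log T})$ on an interval $I$. We give a deterministic algorithm that uses one gradient, one projection and $O(d)$ worst-case time per round. On every interval $I$ and against every comparator $u$, its regret is
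\[
O\Big(\sqrt{\log T\textstyle\sum_{t\in I}\|\nabla_t-h_t\|^2\,\|x_t-u\|^2}+\log T\Big),
\]
where $h_t$ is any bounded prediction of the gradient $\nabla_t$.

A single run therefore has regret $O(\sqrt{|I|\log T})$ on all intervals, the optimal $O(\lambda^{-1}\log T)$ wherever the losses are $\lambda$-strongly convex, and a gradient-variation bound wherever they are smooth. Neither the curvature nor the smoothness is given to the algorithm. The same run has near-optimal dynamic regret for convex and for strongly convex losses.
\end{abstract}

\section{Introduction}

An online learner with small regret does about as well as the best fixed decision over the whole game. This says little when the environment drifts, and two stronger criteria are in common use. Dynamic regret \cite{zinkevich} compares the learner with a moving sequence $u_1,u_2,\dots$, and is bounded in terms of the path length
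\[
\PP=\sum_t\|u_{t+1}-u_t\|.
\]
Adaptive regret \cite{hs,dgs} asks for small regret on each interval of time.

The usual route to either guarantee is to aggregate $\Theta(\log T)$ learners with different memories. Lu and Hazan \cite{lh} showed that $O(\log\log T/\epsilon)$ learners are enough if one accepts regret $O(\sqrt{|I|^{1+\epsilon}\log T})$ on an interval $I$.

An environment can also change in difficulty. The losses may be strongly convex in one period, slowly varying in another, and arbitrary in a third. Exploiting this has required still more computation: the method of \cite{uma}, which adapts to unknown curvature on every interval, updates $O(\log^2T)$ learners per round. This leads to the following question.

\bigskip
\noindent\fbox{\begin{minipage}{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}
\centering
Can one algorithm adapt to the best decision, the curvature and the gradient variation\\ of every interval, at the per-round cost of gradient descent?
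\end{minipage}}
\bigskip

We show that it can. The algorithm stores $O(\log T)$ vectors and touches a constant number of them in each round.

\subsection{Summary of Results}

Take the diameter and the gradient bound to be constants. Our main result, Theorem~\ref{main}, gives
\begin{equation}\label{intro}
\sum_{t\in I}\ip{\nabla_t}{x_t-u}\le \eta\sum_{t\in I}\|\nabla_t-h_t\|^2\|x_t-u\|^2+O\Big(\frac{\log T}{\eta}\Big)
\end{equation}
for all intervals $I$, all comparators $u$ and all positive $\eta$ below a constant, simultaneously. The time per round is $O(d)$. The logarithm in \eqref{intro} is necessary.

Compared with the main theorem of \cite{lh}, this removes both the factor $|I|^{\epsilon/2}$ in the regret and the factor $\log\log T/\epsilon$ in the time. It also replaces $|I|$ by a sum that is small when the gradients are predictable or the decisions are near $u$. Tables~\ref{t1} and~\ref{t2} list the consequences. All our entries hold in one run, with $h_t=\nabla_{t-1}$.

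\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Convex & $\lambda$-strongly convex & Smooth & Updates\\
\hline
\cite{hs} & $\tilde O(\sqrt T)$ & $\lambda^{-1}\log T$ & -- & $T$\\
\cite{hs}, pruned & $\tilde O(\sqrt T)$ & $\lambda^{-1}\log|I|\log T$ & -- & $\log T$\\
\cite{jun} & $\sqrt{|I|\log T}$ & -- & -- & $\log T$\\
\cite{uma} & $\sqrt{|I|\log T}$ & $\lambda^{-1}\log|I|\log T$ $(*)$ & -- & $\log^2T$\\
\cite{xie} & $\sqrt{|I|\log T}$ & -- & $\tilde O(\sqrt{\Var_I})$ & $\log T$\\
\cite{lh} & $\sqrt{|I|^{1+\epsilon}\log T}$ & $(\lambda\epsilon)^{-1}|I|^\epsilon\log T$ & -- & $\log\log T/\epsilon$\\
\hline
This paper & $\sqrt{|I|\log T}$ & $\lambda^{-1}\log T$ $(*)$ & $\sqrt{\Var_I\log T}$ & $1$\\
\hline
\end{tabular}
\caption{Regret on $I$ and learner updates per round, up to constants. The mark $(*)$ means that $\lambda$ is unknown. $\Var_I$ is the gradient variation on $I$; additive logarithmic terms are omitted in that column.}\label{t1}
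\end{table}

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Convex & Strongly convex & Updates\\
\hline
\cite{ader} & $\sqrt{T(1+\PP)}$ & -- & $\log T$\\
\cite{wzz} & $\tilde O(\sqrt{T(1+\PP)})$ & $\tilde O(1+T^{1/3}\PP^{2/3})$ & $\log T$\\
\cite{lh} & -- & $\tilde O(T^{1/3+\epsilon}\PP^{2/3}/\epsilon)$ & $\log\log T/\epsilon$\\
\hline
This paper & $\sqrt{T(\log T+\PP)}$ & $\log T+T^{1/3}(\PP\log T)^{2/3}$ & $1$\\
\hline
\end{tabular}
\caption{Dynamic regret. Our bounds use the Euclidean path length, do not depend on $d$, and also hold on every interval.}\label{t2}
\end{table}

The result has three limitations. Our memory is $O(d\log T)$, which is more than that of \cite{lh} for fixed $\epsilon$. Our algorithm is not a black-box reduction. Finally, we obtain no logarithmic bound for general exp-concave losses.

\subsection{Related Works}

\paragraph{Adaptive regret and its cost.}
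The $O(\sqrt{|I|}\log T)$ bound of \cite{dgs} was sharpened to $O(\sqrt{|I|\log T})$ in \cite{jun}, and made dependent on the gradient norms in \cite{cutkosky}. The methods of \cite{zhao22} need one gradient and one projection onto the domain, but still update logarithmically many learners. For known strong convexity, \cite{zyjz} interpolates between the first two rows of Table~\ref{t1}, and needs polynomially many learners for regret $O(\log T)$. Gradient-variation bounds on intervals are due to Xie et al.\ \cite{xie}. Their logarithmic factor is $\sqrt{\log F_I\log F_T}$, where $F$ denotes the best cumulative loss. This is larger than our $\sqrt{\log T}$ in the worst case, and can be smaller when the losses are small.

\paragraph{Dynamic regret.}
The optimal rate for convex losses is from \cite{ader}, and the $T^{1/3}\PP^{2/3}$ rate for curved losses is from \cite{bw21,bw22}. Wang, Zhao and Zhou \cite{wzz} obtain these rates, up to logarithms, on arbitrary convex domains by minimizing interval regret for surrogate losses on a larger ball. Section~\ref{dyn} also uses control of surrogate gradients beyond the domain.

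\paragraph{Universal online learning.}
For $I=[1,T]$, second-order bounds that adapt to curvature go back to MetaGrad \cite{metagrad}. Versions involving $\|\nabla_t\|^2\|x_t-u\|^2$ appear in \cite{co,wlhz}. The algorithms of \cite{co,asgari,yang} adapt to curvature without a logarithmic ensemble, and their guarantees concern the whole horizon. We know of no earlier proof of \eqref{intro} on all intervals with per-round time independent of $T$.

\paragraph{Borrowed techniques.}
We use the betting view of online learning \cite{op,jun}, and a grid of rates with a nonincreasing total weight as in \cite{metagrad}. Putting a floor under each weight is the idea behind CUSUM \cite{page} and Fixed-Share \cite{hw}. Handling constraints by adding a normal vector to the gradient, and centering at an average of past decisions, follow \cite{co,cutkosky}. Gradient predictions come from \cite{chiang,rs}, and correction terms are used for gradient-variation bounds in \cite{sword,yz}. The ingredients specific to this paper are the quadratic bets on a staggered schedule in Section~\ref{basic} and the restart analysis in Section~\ref{full}.

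\subsection{Paper Outline}

Section~\ref{setting} fixes notation. Section~\ref{basic} introduces the betting scheme and proves a bound that does not use curvature. Section~\ref{full} proves the main theorem. Section~\ref{limits} shows that its logarithm is needed, and Section~\ref{dyn} treats dynamic regret.

\section{Setting}\label{setting}

There are $T\ge2$ rounds. In round $t$ the player has a hint $h_t$, plays $x_t\in\K\subset\mathbb R^d$, and observes a subgradient $\nabla_t=\nabla\ell_t(x_t)$ of a convex loss. Losses and hints may be chosen adaptively. Norms are Euclidean, $\Pi$ denotes Euclidean projection, and $\log$ has base two.

\begin{assumption}
The set $\K$ is closed and convex with diameter $D>0$. All subgradients $\nabla\ell_t(x)$, $x\in\K$, and all hints have norm at most $G$. The player knows $T$, $G$, $D$ and a point $x_0\in\K$.
\end{assumption}

The regret on an interval $I\subseteq[1,T]$ is $\mathrm{Regret}(I)=\max_{u\in\K}\sum_{t\in I}(\ell_t(x_t)-\ell_t(u))$. A loss is \emph{$\lambda$-strongly convex} if
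\[
\ell(y)\ge\ell(x)+\ip{\nabla\ell(x)}{y-x}+\tfrac\lambda2\|y-x\|^2\qquad\text{for all }x,y\in\K.
\]
Exchanging $x$ and $y$ and adding shows that $\lambda D\le2G$. A loss is \emph{$H$-smooth} if its gradient is $H$-Lipschitz.

Let $x_t^-$ be the decision played just before $x_t$, with $x_1^-=x_0$. Put $w_t=\|\nabla_t-h_t\|^2$ and $s_t=\|x_t-x_t^-\|^2$, and define
\[
W_I=\sum_{t\in I}w_t,\qquad V_I(u)=\sum_{t\in I}w_t\|x_t-u\|^2,\qquad M_I=\sum_{t\in I}s_t.
\]
The path length of comparators $(u_t)_{t\in I}$ and the gradient variation are
\[
\PP=\sum_{t:\,t-1,t\in I}\|u_t-u_{t-1}\|,\qquad
\Var_I=\sum_{t:\,t-1,t\in I}\ \sup_{x\in\K}\|\nabla\ell_t(x)-\nabla\ell_{t-1}(x)\|^2.
\]
Time counts real arithmetic operations, comparisons, square roots and word operations on the round counter. Subgradient queries and projections onto $\K$ are counted separately. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants from here on.

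\section{A Lazy Betting Algorithm}\label{basic}

Our statements are invariant under translation and rescaling. In the algorithms and their analysis we therefore take
\[
x_0=0,\qquad D=\tfrac12,\qquad G=\tfrac14.
\]
Then $\K\subseteq\B=\{x:\|x\|\le\frac12\}$ and $w_t,s_t\le\frac14$. Let $L=\lceil\log T\rceil$.

The algorithm simulates bettors, each of whom becomes rich if a certain regret inequality fails on some interval. It chooses $x_t$ so that their total wealth cannot grow in round $t$. Each bettor commits to a quadratic payoff for a whole block of rounds. The sum of these quadratics is described by $O(d)$ numbers, so a bettor needs no individual attention until its block ends.

\paragraph{Schedule.}
Time is cut into \emph{phases} of $L$ rounds. There are $L$ \emph{levels} $j=0,\dots,L-1$, with rates $\eta_j=2^{-j-4}$. Level $j$ cuts time into \emph{blocks}: a block ends at round $t$ if $t$ is an odd multiple of $2^j$ or a multiple of $L$. A block at rate $\eta$ thus has at most $1/(8\eta)$ rounds. Except at the end of a phase, at most one level ends a block in any round.

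\paragraph{Bettors.}
Round $t$ produces two \emph{coins}: a scalar $z_t$ with \emph{price} $q_t$, and a vector $g_t$ with price $w_t$. A bettor follows one of the two coin sequences. When it opens a block at rate $\eta$, it has a capital $\omega\ge1$ and chooses $v$ and $\kappa$ with $\|v\|\le\eta$ and $0\le\kappa\le\eta^2$. Put $\gamma=2(\|v\|^2+\kappa)$. Let $\Delta$ and $Q$ be the sums of its coins and prices so far in the block. We define
\begin{align*}
\text{wealth}&=\omega\big(1+\ip v\Delta+\gamma(\|\Delta\|^2-Q)\big),\\
\text{stake}&=\omega(v+2\gamma\Delta),\\
\text{score}&=\ip v\Delta+\kappa\|\Delta\|^2-2\gamma Q.
\end{align*}
When the block closes, the capital becomes $\max\{1,\text{wealth}\}$. Scores appear only in the analysis.

The algorithm keeps a reference point $c\in\K$, which is constant within each phase. Each level keeps a point $o\in\B$ and has the following three bettors.
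\begin{center}
\begin{tabular}{cccc}
Bettor & Coin & $v$ & $\kappa$\\ \hline
1 & $z_t$ & $\eta$ & $0$\\
2 & $g_t$ & $\eta(c-o)$ & $\eta^2/2$\\
3 & $g_t$ & $-\eta o$ & $\eta^2/2$
\end{tabular}
\end{center}
We write $S_I=\sum_{t\in I}g_t$.

\begin{algorithm}[ht]
\caption{Lazy Betting -- Basic Version}\label{alg1}
\begin{algorithmic}[1]
\STATE Set $c=0$. At every level set $o=0$, set all capitals to $1$, and open a block.
\FOR{$t=1,\dots,T$}
\STATE Let $\alpha$ and $\beta$ be the total stakes of the scalar and of the vector bettors. Let $\alpha'$ and $\beta'$ be the corresponding totals of $\omega\gamma$.
\STATE Put $c_t=c$, $r_t=2\|x_t^--c_t\|^2$ and $\Gamma=\beta'+r_t\alpha'$. Play
\[
x_t=\Pi_\K(y_t),\qquad y_t=\frac{\alpha c_t+\Gamma x_t^--\beta-2\Gamma h_t}{\alpha+\Gamma}.
\]
\STATE Observe $\nabla_t$. With $\nu_t=\frac{\alpha+\Gamma}{2\Gamma}(y_t-x_t)$, put
\[
g_t=\nabla_t+\tfrac12(x_t-x_t^-)+\Pi_\B(\nu_t),\qquad z_t=\ip{g_t}{x_t-c_t},\qquad q_t=r_tw_t+2s_t.
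\]
\STATE Close each block $b$ that ends at $t$: update the capitals of its level, and set $o\leftarrow\Pi_\B(o-\eta S_b)$ with that level's rate $\eta$.
\STATE If a phase $F$ ends at $t$, set $c\leftarrow c+\frac1L\sum_{\tau\in F}w_\tau(x_\tau-c)$.
\STATE Open a new block at each level that closed one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm1}
For every interval $I$, all comparators $u_t\in\K$ and every $0<\eta\le1/(GD)$, Algorithm~\ref{alg1} satisfies
\begin{equation}\label{first}
\sum_{t\in I}\ip{\nabla_t}{x_t-u_t}+\frac{G}{4D}M_I\le\eta D^2W_I+C\,\frac{\log T+\PP/D}{\eta}.
\end{equation}
It uses one subgradient, one projection onto $\K$ and $O(d)$ amortized time per round.
\end{theorem}

\subsection{Proof of Theorem \ref{thm1}}

The proofs of Lemmas~\ref{block}--\ref{three} allow two freedoms that Section~\ref{full} will use. Each level may have a fourth bettor, on the coin $g_t$. Also, $x_t^-$ may be any point of $\K$ known before round $t$.

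We first check that the algorithm is well defined. The update of $c$ is a convex combination, so $c_t\in\K$ and $r_t\le\frac12$. Hence $\|g_t\|\le1$, $|z_t|\le1$ and $0\le q_t\le1$. Given these bounds for earlier rounds, a scalar bettor's stake is $\omega\eta(1+4\eta\Delta)\ge\omega\eta/2$. Thus $\alpha>0$, and also $\Gamma\ge\beta'>0$.

\begin{lemma}\label{block}
At all times, every bettor has $\mathrm{wealth}\ge\omega\exp(\mathrm{score})$.
\end{lemma}
\begin{proof}
Put $X=\ip v\Delta$, $Y=\kappa\|\Delta\|^2$ and $Z=\gamma Q$, so the score is $\sigma=X+Y-2Z$. Since $\|\Delta\|,Q\le1/(8\eta)$ and $\gamma\le4\eta^2$, we have $|X|\le\frac18$, $0\le Y\le\frac1{64}$ and $0\le Z\le\frac1{32}$. Therefore $\sigma\le1$ and $\sigma^2\le2X^2+2Y^2+8Z^2\le2X^2+Y+Z$. It follows that
\[
e^\sigma\le1+\sigma+\sigma^2\le1+X+2(X^2+Y)-Z\le1+X+\gamma\|\Delta\|^2-\gamma Q.\qedhere
\]
\end{proof}

\begin{lemma}\label{score}
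For each bettor, the final scores of any consecutive completed blocks sum to at most $3L$.
\end{lemma}
\begin{proof}
The coins of round $t$ change the total wealth by
\[
\Xi=\alpha z_t+\alpha'(z_t^2-q_t)+\ip\beta{g_t}+\beta'(\|g_t\|^2-w_t).
\]
We show that $\Xi\le0$. Since $z_t^2\le\|g_t\|^2(r_t+2s_t)\le r_t\|g_t\|^2+2s_t$, we have $z_t^2-q_t\le r_t(\|g_t\|^2-w_t)$. Put $n_t=\Pi_\B(\nu_t)$ and $\hat g_t=h_t+\frac12(x_t-x_t^-)+n_t$. Then $w_t=\|g_t-\hat g_t\|^2$, so $\|g_t\|^2-w_t\le2\ip{\hat g_t}{g_t}$. By the definitions of $y_t$ and $\nu_t$,
\begin{align*}
\Xi&\le\ip{\alpha(x_t-c_t)+\beta+2\Gamma\hat g_t}{g_t}\\
&=\ip{(\alpha+\Gamma)(x_t-y_t)+2\Gamma n_t}{g_t}=2\Gamma\ip{n_t-\nu_t}{g_t}.
\end{align*}
The point $n_t-g_t=-\nabla_t-\frac12(x_t-x_t^-)$ lies in $\B$. The projection inequality for $n_t$, applied to this point, reads $\ip{\nu_t-n_t}{-g_t}\le0$. Hence $\Xi\le0$.

Wealths are positive by Lemma~\ref{block}, so closing a block adds at most $1$ per bettor. The total wealth therefore never exceeds $4L(T+1)\le e^{3L}$, and all capitals lie in $[1,e^{3L}]$. By Lemma~\ref{block} again, the score of a block is at most the change in $\ln\omega$ when it closes. These changes telescope.
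\end{proof}

Each of the three bettors turns Lemma~\ref{score} into one inequality. The calculation is in Appendix~\ref{app:three}.

\begin{lemma}\label{three}
For every interval $I$, all $u_t\in\B$ and every real $0<\eta\le\frac1{16}$,
\begin{align}
\sum_{t\in I}z_t&\le4\eta\sum_{t\in I}q_t+8L/\eta,\label{b1}\\
\sum_{t\in I}\ip{g_t}{c_t-u_t}&\le6\eta W_I+(8L+4\PP)/\eta,\label{b2}\\
\|S_I\|&\le12\eta W_I+16L/\eta.\label{b3}
\end{align}
\end{lemma}

The next lemma returns from the coins to the true gradients. It is the only step that needs $x_t^-$ to be the previous decision.

\begin{lemma}\label{convert}
For every interval $I$ and all $u_t\in\K$,
\[
\sum_{t\in I}\ip{\nabla_t}{x_t-u_t}\le\sum_{t\in I}\ip{g_t}{x_t-u_t}-\frac{M_I}4+\frac{1+\PP}4.
\]
\end{lemma}
\begin{proof}
The vector $\Pi_\B(\nu_t)$ is a nonnegative multiple of $y_t-x_t$, so its inner product with $x_t-u_t$ is nonnegative. Moreover,
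\[
\tfrac12\ip{x_t-x_{t-1}}{x_t-u_t}=\tfrac14\big(s_t+\|x_t-u_t\|^2-\|x_{t-1}-u_t\|^2\big).
\]
Sum over $I$ and use $\|x_t-u_{t+1}\|^2-\|x_t-u_t\|^2\le\|u_{t+1}-u_t\|$, which holds because $D=\frac12$.
\end{proof}

\begin{lemma}\label{time}
Each round takes $O(d)$ time, apart from $O(dL)$ work at initialization and at the end of each phase.
\end{lemma}
\begin{proof}
Keep running totals of $z_t,q_t,g_t,w_t$ and $w_tx_t$. Save these totals whenever a block or a phase opens, so that sums over it are differences. If $\Theta$ is the running total of a bettor's coins and $\Theta_0$ its saved value, then its stake is
\[
\omega(v-2\gamma\Theta_0)+2\omega\gamma\,\Theta.
\]
For each coin, maintain the sums of $\omega(v-2\gamma\Theta_0)$ and of $\omega\gamma$ over its bettors. They give $\alpha,\alpha',\beta,\beta'$ in $O(d)$ time. A bettor's summands change only when it opens a block, and replacing them costs $O(d)$. Inside a phase at most one level is affected, and its index is the number of trailing binary zeros of $t$.
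\end{proof}

To finish the proof of Theorem~\ref{thm1}, add \eqref{b1} and \eqref{b2} and use $q_t\le w_t/2+2s_t$. For $0<\eta\le\frac1{16}$ this gives
\begin{equation}\label{sur1}
\sum_{t\in I}\ip{g_t}{x_t-u_t}\le8\eta W_I+8\eta M_I+(16L+4\PP)/\eta.
\end{equation}
Given $\eta\le1/(GD)=8$, apply \eqref{sur1} at the rate $\eta/768\le\frac1{96}$. The coefficient of $W_I$ is then at most $\eta D^2$, and that of $M_I$ is at most $\frac18$. Since $G/(4D)=\frac18$, Lemma~\ref{convert} yields \eqref{first}. The time bound follows from Lemma~\ref{time}.\qed

\section{Adapting to Curvature}\label{full}

We now replace $D^2W_I$ by $V_I(u)$. The standard covering argument splits $I$ into $\log|I|$ pieces and pays a logarithm on each. We instead use a learner that restarts only when the reference points have spread far enough to pay for the restart. A completed run of this learner then costs no additive logarithm, and only the two ends of $I$ remain. Define
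\[
U_I(u)=\sum_{t\in I}w_t\|c_t-u\|^2.
\]

\begin{algorithm}[ht]
\caption{Lazy Betting -- Full Version}\label{alg2}
\begin{algorithmic}[1]
\STATE Give each level of Algorithm~\ref{alg1} a point $m\in\B$, a weight $a\ge1$ and a set of rounds $E$, its current \emph{epoch}. Initially $m=0$, $a=1$ and $E=\emptyset$.
\STATE Add bettor 4, on the coin $g_t$, with $v=\eta(c-m)$ and $\kappa=\eta^2/a$.
\STATE On closing a block $b$, before $c$ changes, put $\mu=8\eta^2W_b$ and update in this order:
\[
a\leftarrow a+\mu,\qquad m\leftarrow\Pi_\B\Big(m-\frac{\eta S_b+\mu(m-c)}a\Big),\qquad E\leftarrow E\cup b.
\]
If now $\eta^2U_E(m)>L$, \emph{restart}: set $a\leftarrow1$ and $E\leftarrow\emptyset$.
\STATE Run two copies of the resulting algorithm, which play alternate phases. Each copy counts and learns from its own rounds only. It takes $x_t^-$ to be the last decision played by either copy.
\STATE Spread each copy's end-of-phase work over the next $L$ rounds, while the other copy plays.
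\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
For every interval $I$, every $u\in\K$ and every $0<\eta\le1/(GD)$, Algorithm~\ref{alg2} satisfies
\begin{equation}\label{second}
\sum_{t\in I}\ip{\nabla_t}{x_t-u}+\frac G{4D}M_I\le\eta V_I(u)+C\,\frac{\log T}\eta.
\end{equation}
It also satisfies \eqref{first}. After $O(d\log T)$ initialization, every round uses one subgradient, one projection onto $\K$ and $O(d)$ time. The algorithm stores $O(d\log T)$ numbers.
\end{theorem}

\begin{corollary}\label{cor}
On every interval $I$ and for every $u\in\K$,
\[
\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(u)\big)\le O\big(\sqrt{V_I(u)\log T}+GD\log T\big).
\]
Moreover, $\mathrm{Regret}(I)\le O(GD\sqrt{|I|\log T})$. If the losses in $I$ are $\lambda$-strongly convex, then $\mathrm{Regret}(I)\le O(G^2\log T/\lambda)$, whatever the losses outside $I$ are.
\end{corollary}
\begin{proof}
The first bound follows from \eqref{second} and the elementary inequality
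\begin{equation}\label{opt}
\inf_{0<\eta\le\bar\eta}(\eta X+Y/\eta)\le2\sqrt{XY}+Y/\bar\eta\qquad(X,Y\ge0).
\end{equation}
For the second, use $V_I(u)\le4G^2D^2|I|$ if $|I|\ge\log T$, and the trivial bound $GD|I|$ otherwise. For the third, take $\eta=\lambda/(8G^2)$, which is allowed since $\lambda D\le2G$. Then $\eta V_I(u)\le\frac\lambda2\sum_{t\in I}\|x_t-u\|^2$, and strong convexity cancels this term.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We first analyze one copy, with its rounds numbered consecutively. Lemmas~\ref{block}--\ref{three} apply to it.

\begin{lemma}\label{ref}
For every interval $I$ and every $u\in\K$, we have $U_I(u)\le V_I(u)+3L$.
\end{lemma}
\begin{proof}
Let $c$ and $c'$ be the reference points before and after a phase $F$. By convexity, $\|c'-u\|^2\le(1-W_F/L)\|c-u\|^2+V_F(u)/L$. Equivalently,
\[
U_F(u)\le V_F(u)+L\big(\|c-u\|^2-\|c'-u\|^2\big).
\]
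Sum over the complete phases in $I$. At most $2L$ rounds remain, and each contributes at most $1$.
\end{proof}

\begin{lemma}\label{anchor}
Put $R_I(u)=\sum_{t\in I}\ip{g_t}{c_t-u}$. For every interval $I$, every $u\in\B$ and every rate $\eta=\eta_j$,
\[
\eta R_I(u)\le24\eta^2U_I(u)+71L.
\]
\end{lemma}
\begin{proof}
Consider a block $b$ of level $j$. Let $(m,a)$ be the state at its start, and $(m',a')$ the updated state before any restart. The update is a step of gradient descent for strongly convex losses \cite{hak}, applied to
\[
\phi(u)=\eta\ip{S_b}{u-c}+\tfrac\mu2\|u-c\|^2=-\eta R_b(u)+4\eta^2U_b(u).
\]
We have $\phi(m)-\phi(u)=\ip{\nabla\phi(m)}{m-u}-\frac\mu2\|m-u\|^2$ and $\|m'-u\|\le\|m-\nabla\phi(m)/a'-u\|$. Expanding the square gives
\[
\phi(m)-\phi(u)\le\tfrac a2\|m-u\|^2-\tfrac{a'}2\|m'-u\|^2+\frac{\|\nabla\phi(m)\|^2}{2a'}.
\]
The last term is at most $\kappa\|S_b\|^2+\mu^2/a$. The score of bettor 4 is
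\[
\sigma_b=-\phi(m)+\kappa\|S_b\|^2-\mu/(2a).
\]
Since $\mu\le\eta\le\frac1{16}$ and $a\ge1$, we have $(\mu/2+\mu^2)/a\le\mu/(a+\mu)\le\ln(a'/a)$. Hence
\[
-\phi(u)\le\sigma_b+\ln(a'/a)+\tfrac a2\|m-u\|^2-\tfrac{a'}2\|m'-u\|^2.
\]
The weight always equals $1+8\eta^2W_E\le e^L$. Let $J$ be a union of consecutive completed blocks in one epoch, with total score $\sigma_J$. Summing over these blocks gives
\begin{equation}\label{run}
\eta R_J(u)\le\sigma_J+4\eta^2U_J(u)+L+\tfrac a2\|m-u\|^2-\tfrac{a'}2\|m'-u\|^2,
\end{equation}
where $(m,a)$ and $(m',a')$ now refer to the two ends of $J$. We also use that, for every set of rounds $A$ and all points $u,u'$,
\begin{equation}\label{tri}
W_A\|u-u'\|^2\le2U_A(u)+2U_A(u'),\qquad U_A(u')\le2U_A(u)+2W_A\|u-u'\|^2.
\end{equation}

\emph{A complete epoch.} Suppose $J$ is a whole epoch that ends in a restart. Then $a=1$ and $\eta^2U_J(m')>L$. By \eqref{tri},
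\[
\tfrac{a'}2\|m'-u\|^2\ge4\eta^2W_J\|m'-u\|^2\ge2L-4\eta^2U_J(u).
\]
So \eqref{run} gives $\eta R_J(u)\le\sigma_J+8\eta^2U_J(u)$, with no additive term.

\emph{Blocks starting at the beginning of an epoch.} Let $J$ be any union of consecutive completed blocks that starts when an epoch starts. It consists of complete epochs followed by an initial part of one more. On that part $a=1$, so the last three terms of \eqref{run} sum to at most $2L$. Add the bounds and apply Lemma~\ref{score} once, to all of $J$. This gives
\begin{equation}\label{prefix}
\eta R_J(u)\le8\eta^2U_J(u)+5L.
\end{equation}

\emph{Blocks inside an epoch.} Let $J$ be a union of consecutive completed blocks, none of which causes a restart. Let $A$ be the part of the epoch before $J$, possibly empty. The restart rule gives $\eta^2U_A(m)\le L$ and $\eta^2U_{A\cup J}(m')\le L$. By \eqref{tri},
\[
\tfrac a2\|m-m'\|^2\le\tfrac12+4\eta^2W_A\|m-m'\|^2\le\tfrac12+16L.
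\]
Applying \eqref{run} with the comparator $m'$, together with Lemma~\ref{score}, yields $\eta R_J(m')\le25L$.

We pass to an arbitrary $u\ne m'$ using \eqref{b3} at the rate $\rho=\eta\|m'-u\|\le\frac1{16}$, and then \eqref{tri}:
\[
\eta\ip{S_J}{m'-u}\le\rho\|S_J\|\le12\rho^2W_J+16L\le24\eta^2U_J(u)+40L.
\]
Since $R_J(u)=R_J(m')+\ip{S_J}{m'-u}$, we obtain, for every $u\in\B$,
\begin{equation}\label{middle}
\eta R_J(u)\le24\eta^2U_J(u)+65L.
\end{equation}

\emph{A general interval.} Remove the at most two block fragments at the ends of $I$. If some remaining block causes a restart, remove the first such block as well. The removed rounds contribute at most $\frac38$ to $\eta R_I(u)$. Apply \eqref{middle} before that block and \eqref{prefix} after it. If there is no such block, \eqref{middle} alone applies.
\end{proof}

We now combine the lemmas. The rounding argument in Appendix~\ref{app:three} extends Lemma~\ref{anchor} to all real $0<\eta\le\frac1{16}$, in the form $R_I(u)\le24\eta U_I(u)+142L/\eta$. Next, $r_t\le8\|x_t-u\|^2+8\|c_t-u\|^2+4s_t$ and $w_t\le\frac14$. With Lemma~\ref{ref} this gives
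\[
\sum_{t\in I}q_t\le8V_I(u)+8U_I(u)+3M_I\le16V_I(u)+24L+3M_I.
\]
Adding \eqref{b1} to the bound on $R_I(u)$, and using $168\eta\le1/\eta$, we get
\begin{equation}\label{sur2}
\sum_{t\in I}\ip{g_t}{x_t-u}\le88\eta V_I(u)+12\eta M_I+151L/\eta.
\end{equation}

Return to the two copies. An interval of the game is an interval in each copy's numbering. The quantities $S_I$, $W_I$, $V_I(u)$ and $M_I$ add over the copies, and a subsequence of the comparators has path length at most $\PP$. So \eqref{b3}, \eqref{sur1} and \eqref{sur2} hold for the whole game with their last terms doubled. Lemma~\ref{convert} applies to the whole game, because there $x_t^-=x_{t-1}$. As in the proof of Theorem~\ref{thm1}, using the rate $\eta/768$ gives \eqref{first} and \eqref{second}.

It remains to bound the time. The function $U_E$ is determined by the sums of $w_t$, $w_tc_t$ and $w_t\|c_t\|^2$ over $E$, and we store only these sums. Since $c_t$ is constant on a block, step 3 costs $O(d)$. Thus Lemma~\ref{time} holds for each copy. The $O(dL)$ work at the end of a phase needs no later input, so step 5 completes it with $O(d)$ work per round. Each level stores a constant number of vectors.\qed

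\section{Limits of the Second-Order Bound}\label{limits}

The impossibility result in \cite{lh} concerns a particular recursion over the lifespans of experts. It does not apply to an algorithm that stores many levels and updates few. The regret bound \eqref{second}, on the other hand, cannot be improved in its dependence on $T$, even for one interval, one known rate and unlimited computation.

\begin{proposition}\label{lower}
Let $\K$ be the unit disc in $\mathbb R^2$, let $G=3$ and $h_t=0$, and let $T^{-1/4}\le\eta\le\frac1{18}$. Suppose a deterministic algorithm guarantees
\[
\sum_{t=1}^T\ip{\nabla_t}{x_t-u}\le\eta V_{[1,T]}(u)+B/\eta\qquad\text{for all }u\in\K.
\]
Then $B\ge\frac1{72}\ln T$.
\end{proposition}

This is a consequence of the known lower bound for strongly convex losses. Appendix~\ref{app:lower} gives a short proof that follows the construction of \cite{abrt}.

\section{Efficient Dynamic Regret Minimization}\label{dyn}

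Algorithm~\ref{alg2} competes with moving comparators without any change.

\begin{theorem}\label{thmdyn}
Fix an interval $I$ and comparators $u_t\in\K$, and put $\Lambda=\log T+\PP/D$. The dynamic regret $\sum_{t\in I}(\ell_t(x_t)-\ell_t(u_t))$ of Algorithm~\ref{alg2} has the following upper bounds.
\begin{enumerate}
\item For convex losses, $O\big(GD\sqrt{|I|\Lambda}\big)$.
\item If the losses in $I$ are $H$-smooth and $h_t=\nabla_{t-1}$, with $h_1=0$,
\[
O\Big(D\sqrt{\Var_I\,\Lambda}+\big(GD+H^2D^3/G\big)\Lambda\Big).
\]
\item If the losses in $I$ are $\lambda$-strongly convex,
\[
O\bigg(\frac{G^2\log T}\lambda+\Big(\frac{G^4|I|\PP^2\log^2T}\lambda\Big)^{1/3}\bigg).
\]
\end{enumerate}
\end{theorem}

The smooth entry of Table~\ref{t1} is the case $\PP=0$ of the second bound.

\begin{proof}
For the first bound, apply \eqref{first} and \eqref{opt} with $W_I\le4G^2|I|$. When $\Lambda>|I|$, use the trivial bound $GD|I|$ instead.

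For the second, smoothness gives $W_I\le4G^2+2\Var_I+2H^2M_I$, where $4G^2$ covers the first round of $I$. If $1/\eta\ge GD+8H^2D^3/G$, the left side of \eqref{first} absorbs $2\eta D^2H^2M_I$. Optimize over these $\eta$ using \eqref{opt}.

For the third, we first show that for all $0<\delta\le D$ and $0<\eta\le1/(GD)$,
\begin{equation}\label{third}
\sum_{t\in I}\ip{\nabla_t}{x_t-u_t}\le\eta\sum_{t\in I}w_t\big(\|x_t-u_t\|^2+\delta^2\big)+C\Big(1+\frac\PP\delta\Big)\frac{\log T}\eta.
\end{equation}
We work in normalized units. Cut $I$ greedily into maximal intervals $J$ whose internal path length is at most $\delta$. There are at most $1+\PP/\delta$ of them. Let $u_J$ be the first comparator in $J$, and put $\rho=\eta/768$. Summation by parts and the two-copy form of \eqref{b3}, at the rate $\rho\delta$, give
\[
\sum_{t\in J}\ip{g_t}{u_J-u_t}=\sum_{t\in J,\ t>\min J}\ip{S_{[t,\max J]}}{u_{t-1}-u_t}\le12\rho\delta^2W_J+32L/\rho.
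\]
Also $V_J(u_J)\le2\sum_{t\in J}w_t(\|x_t-u_t\|^2+\delta^2)$. Add the two-copy form of \eqref{sur2} for $J$ and $u_J$, and sum over $J$:
\[
\sum_{t\in I}\ip{g_t}{x_t-u_t}\le188\rho\sum_{t\in I}w_t\big(\|x_t-u_t\|^2+\delta^2\big)+12\rho M_I+334\Big(1+\frac\PP\delta\Big)\frac L\rho.
\]
Lemma~\ref{convert} now gives \eqref{third}.

Return to the original units. The case $\PP=0$ is in Corollary~\ref{cor}. Otherwise define $\delta$ by $\delta^3=G^2\PP\log T/(\lambda^2|I|)$. The claimed bound is then $O(G^2\log T/\lambda+\lambda\delta^2|I|)$. If $\delta\le D$, it follows from \eqref{third} with $\eta=\lambda/(8G^2)$, since strong convexity cancels the terms in $\|x_t-u_t\|^2$. If $\delta>D$, it follows from the first bound of the theorem, because
\[
GD\sqrt{|I|\log T}\le\frac{G^2\log T}\lambda+\lambda\delta^2|I|,\qquad
G\sqrt{|I|D\PP}\le G\sqrt{|I|\delta\PP}=\frac{\lambda\delta^2|I|}{\sqrt{\log T}}.\qedhere
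\]
\end{proof}

\section{Conclusion}

A second-order regret bound with a single logarithm can be enforced on all intervals in $O(d)$ worst-case time per round. It yields adaptive and dynamic guarantees for convex, strongly convex and smooth losses at once. Quadratic bets allow almost all levels to stay idle, and the restart rule avoids paying a logarithm at every time scale.

Our argument uses the fact that the variance terms are multiples of a squared Euclidean distance. Exp-concave losses call for a matrix version. Can one algorithm keep the guarantees above, and also adapt to unknown exp-concavity with regret $O(d\log T)$ on every interval, at the cost of a single Online Newton Step?

\appendix

\section{Proof of Lemma \ref{three}}\label{app:three}

\paragraph{Rounding the rate.}
Suppose that $X\le T$, $A\ge0$, $B\ge1$, and that $X\le A\eta_j+B/\eta_j$ for all levels $j$. Then $X\le A\eta+2B/\eta$ for all real $0<\eta\le\frac1{16}$. Indeed, if $\eta\ge\eta_{L-1}$, some $\eta_j$ lies in $(\eta/2,\eta]$. Otherwise $1/\eta>T$ and the claim is trivial. It therefore suffices to prove each inequality at the rates $\eta_j$, with its last term halved.

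Fix a level, with rate $\eta$. The interval $I$ consists of consecutive completed blocks and at most two fragments. Each fragment has at most $1/(8\eta)$ rounds.

\paragraph{Bettor 1.}
Its score on a block $b$ is $\eta\sum_{t\in b}z_t-4\eta^2\sum_{t\in b}q_t$. By Lemma~\ref{score},
\[
\eta\sum_{t\in I}z_t\le4\eta^2\sum_{t\in I}q_t+3L+\tfrac14,
\]
where $\frac14$ accounts for the fragments. This proves \eqref{b1}.

\paragraph{Bettors 2 and 3.}
Put $p_t=c_t$ for bettor 2 and $p_t=0$ for bettor 3. On a block $b$, $p_t$ has a constant value $p$, and we have $v=\eta(p-o)$ and $2\gamma\le6\eta^2$. Let $\sigma_b$ be the score, let $u_b$ be the first comparator of the block, and let $o'=\Pi_\B(o-\eta S_b)$. Expanding $\|o'-u_b\|^2\le\|o-\eta S_b-u_b\|^2$ gives
\begin{align*}
\eta\ip{S_b}{p-u_b}&\le\ip v{S_b}+\tfrac{\eta^2}2\|S_b\|^2+\tfrac12\big(\|o-u_b\|^2-\|o'-u_b\|^2\big)\\
&\le\sigma_b+6\eta^2W_b+\tfrac12\big(\|o-u_b\|^2-\|o'-u_b\|^2\big).
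\end{align*}
Sum over the completed blocks. The scores contribute at most $3L$. The distance terms contribute at most $\frac12+\PP$, because $u\mapsto\frac12\|o-u\|^2$ is $1$-Lipschitz on $\B$. Replacing $u_b$ by $u_t$ within the blocks costs at most $\PP/8$, and the fragments cost at most $\frac14$. Therefore
\[
\eta\sum_{t\in I}\ip{g_t}{p_t-u_t}\le6\eta^2W_I+4L+2\PP.
\]
For bettor 2 this proves \eqref{b2}. For bettor 3 and $S_I\ne0$, the constant comparator $u_t=-S_I/(2\|S_I\|)$ makes the left side equal to $\eta\|S_I\|/2$. This proves \eqref{b3}.\qed

\section{Proof of Proposition \ref{lower}}\label{app:lower}

Put $\lambda=18\eta\le1$, $t_0=\lambda^{-2}$ and $p_0=0$. In round $t$, choose a unit vector $\zeta_t$ orthogonal to $p_{t-1}$ with $\ip{\zeta_t}{x_t}\ge0$. Define
\[
\ell_t(x)=\ip{\zeta_t}x+\tfrac\lambda2\|x-p_{t-1}\|^2,\qquad p_t=p_{t-1}-\frac{\zeta_t}{\lambda(t_0+t)}.
\]
By orthogonality, $\|p_t\|^2=\sum_{\tau\le t}\lambda^{-2}(t_0+\tau)^{-2}\le1$. Thus $p_t\in\K$, and all gradients on $\K$ have norm at most $3$. Completing the square shows, by induction on $t$, that
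\[
\frac{\lambda t_0}2\|x\|^2+\sum_{\tau\le t}\ell_\tau(x)=\frac{\lambda(t_0+t)}2\|x-p_t\|^2-\sum_{\tau\le t}\frac1{2\lambda(t_0+\tau)}.
\]
Since $\ell_t(x_t)\ge0$ and $t_0+1\le2t_0\le\sqrt T$, the regret against $p_T$ is at least
\[
\frac1{2\lambda}\ln\Big(1+\frac T{t_0+1}\Big)\ge\frac{\ln T}{72\eta}.
\]
On the other hand, $\eta V_{[1,T]}(u)\le\frac\lambda2\sum_t\|x_t-u\|^2$. By strong convexity, the assumed guarantee bounds the same regret by $B/\eta$.\qed

\end{document}
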